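# The price of symmetric cones in exact duality for second order cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Pólik and Terlaky proposed homogeneous cones to obtain a strong dual for second order cone optimization whose complexity (barrier parameter) is independent of the dimension. We show that symmetric cones cannot achieve this, in two models.

The first model contains all strong duals with rational coefficients in which the primal objective enters only as a right-hand side. For every odd $n\ge5$ we give a problem with integer data and two Lorentz cones of dimension $n$. Any such dual for it that consists of Lorentz cones and linear constraints needs $n-1$ Lorentz cones, and $n+2$ suffice. Over symmetric cones the least complexity is $\Theta(\sqrt n)$, while a homogeneous cone of rank 16 suffices.

The second model contains all facial reduction schemes. Their conic part is independent of the data but may have real coefficients. For $p$ primal cones of dimension $n\ge3$, a scheme consisting of Lorentz cones and linear constraints needs $p^2(\sqrt{n-2}-1)^2$ Lorentz cones, and $p^2n+p$ suffice. The least complexity is $\Theta(p^2\sqrt n)$ over symmetric cones and $O(p^2)$ over homogeneous cones.

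**Keywords** exact duality · second order cone optimization · homogeneous cones · barrier parameter · lower bounds

## 1 Introduction

### 1.1 Historical background

Ramana [12] gave a strong dual for semidefinite optimization that needs no constraint qualification and is written down directly from the data. Pataki [10] derived such duals from the facial reduction procedure of Borwein and Wolkowicz [1]. Pólik and Terlaky [11] sought a purely second order conic analogue and were led to Siegel cones instead. For $p$ Lorentz cones of dimension $n$ they report complexity $O(p^2)$, independent of $n$. They asked whether Lorentz cones suffice and what the best complexity of an explicit strong dual is. They also argued for software that handles homogeneous cones.

Hu [5] recently showed that Lorentz cones do suffice. His dual contains on the order of $p^2n^2$ of them. This leaves open whether the dependence on $n$ is needed, and thus whether homogeneous cones have an advantage here.

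We prove that the dependence is needed, and determine its order, in two models. In both, the primal objective enters the dual only as a right-hand side. In the first model the dual may depend on the constraint data in any way, but its coefficients lie in a given field. In the second it encodes a facial reduction sequence by constraints that are independent of the data. The optimal values obey the following bounds.

| Cones in the dual | Rational duals for the two-cone problem of §3.2 | Facial reduction schemes for $p$ cones |
|---|---|---|
| Lorentz and linear (number of Lorentz cones) | between $n-1$ and $n+2$ | between $p^2(\sqrt{n-2}-1)^2$ and $p^2n+p$ |
| Symmetric (rank) | between $\sqrt{(n-1)/2}$ and $12\lceil\sqrt{n-1}\rceil+4$ | between $p^2\sqrt{n-2}/7$ and $3p^2\lceil\sqrt{n-1}\rceil+2p$ |
| Homogeneous (rank) | at most $16$ | at most $3p^2+2p$ |

The lower bounds allow Lorentz cones of any dimension and any number of free variables and equations. We know of no earlier bounds of this kind for duals of second order conic problems.

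Two known themes appear in the proofs. The first is irrationality. Rational semidefinite systems may have only irrational solutions or certificates [8, 15], and the field can affect the size of a semidefinite factorization [3]. The second is the use of faces to obstruct conic representations, as in [14]. Our upper bounds combine the framework of [10] with ideas from [5] and [7].

### 1.2 Notations

Let $n\ge3$, write $x=(x_1,\bar x)\in\mathbb R^n$, and put $\mathbb L=\{x:x_1\ge\|\bar x\|\}$ and $K=\mathbb L^p$. The $j$th block of $s\in\mathbb R^{pn}$ is $s_{[j]}$. For $x\in\mathbb L$ let $\tan(x)=(\mathbb L\cap x^\perp)^\perp$. This is $\{0\}$ at the origin, $\mathbb R^n$ at an interior point, and $(x_1,-\bar x)^\perp$ otherwise. Every face $F$ of $K$ satisfies $F^*=K+F^\perp$, as one checks block by block.

An affine space is *defined over* a field $\mathbb F\subseteq\mathbb R$ if it is given by linear equations with coefficients in $\mathbb F$.

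### 1.3 The structure of the paper

Section 2 defines strong duals and constructs three of them. Section 3 treats duals over a given field, and §4 treats facial reduction schemes. Open questions are collected in §5.

## 2 Strong duals and their complexity

### 2.1 Foundations

The primal problem, always assumed feasible, is
$$\max\{b^Ty:\ A^Ty+s=c,\ s\in K\},\qquad y\in\mathbb R^m.\tag{P}$$
We put $W=\operatorname{Ker}(A)\cap c^\perp$.

**Definition 2.1 (Strong dual over a field)** Fix $A$ and $c$. Let $Q$ be a closed convex cone and $\mathcal A$ an affine space, both independent of $b$. The problem
$$\min\{v:\ (q,b,v)\in\mathcal A,\ q\in Q\}\tag{D}$$
is a *strong dual* if the following holds for every $b$. Each feasible $v$ is an upper bound for (P), and the optimal value of (P) is a feasible $v$ whenever it is finite. The dual is *over $\mathbb F$* if $\mathcal A$ is defined over $\mathbb F$.

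Free variables are allowed, since projecting them out preserves the field. Suppose a procedure builds $\mathcal A$ from rational $A,c$ using rational constants, arithmetic operations and comparisons. Then its output is over $\mathbb Q$, however long it runs. The duals in [5, 11, 12] are produced in this way.

The *complexity* of (D) is the least parameter of a self-concordant barrier for $Q$. For a homogeneous cone it equals the rank [4]. A symmetric cone is always written as the product of its irreducible factors. We say that it is of *Lorentz type* if these factors are half-lines and Lorentz cones, the latter of any dimension at least 3. The number of Lorentz factors is denoted by $\nu(Q)$.

We need two consequences of the classification of symmetric cones [2, Chapters IV–V]. Let $\delta(Q)$ be the largest dimension of a proper face of $Q$.

* **(S1)** A Lorentz cone has $\delta=1$. An irreducible symmetric cone of rank $\rho$ has $\delta\le2\rho^2$.
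* **(S2)** Let $F'\subseteq F''$ be faces of an irreducible symmetric cone whose ranks differ by $\rho$. The faces between them correspond to the idempotents of a Peirce subalgebra of rank $\rho$. This subalgebra has dimension at most $3\rho^2$, unless the cone is a Lorentz cone and $\rho=2$.

### 2.2 Three extended duals

Following Pataki [10, Corollary 3], we work with a substitute for the tangent space.

**Definition 2.2 (Admissible cone)** A convex cone $\mathcal T\subseteq\mathbb R^n\times\mathbb R^n$ is *admissible* if

1. $(x,z)\in\mathcal T$ implies $x\in\mathbb L$ and $z\in\tan(x)$;
2. $x\in\mathbb L$ and $z\in\tan(x)$ imply $(Mx,z)\in\mathcal T$ for all large $M$.

Consider the following problem, where $z^0=0$ and membership in $\mathcal T^p$ is understood blockwise:
$$\begin{aligned}\min\ &\langle c,x^{p+1}+z^p\rangle\\ &A(x^{p+1}+z^p)=b,\quad x^{p+1}\in K,\\ &x^i+z^{i-1}\in W,\quad (x^i,z^i)\in\mathcal T^p,\quad i=1,\dots,p.\end{aligned}\tag{ED}$$

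**Lemma 2.1** *If $\mathcal T$ is admissible, then (ED) is a strong dual. Its conic constraints alone imply that, for $s\in K$, the first nonzero number among $\langle x^i+z^{i-1},s\rangle$, $i=1,\dots,p+1$, is positive.*

*Proof* For $s\in K$ we have $\langle x^i,s\rangle\ge0$, and $\langle x^i,s\rangle=0$ implies $\langle z^i,s\rangle=0$. Induction gives the second statement, and hence weak duality.

For attainment we use the partial polyhedrality argument of [7]. Let $F$ be a face of $K$ containing all feasible slacks. Call block $j$ *full* if $F_{[j]}=\mathbb L$. Call $F$ *final* if some feasible slack is interior in every full block.

Suppose $F$ is not final. Separate the polyhedron
$$\{s=c-A^Ty:\ s_{[j]}\in F_{[j]}\text{ for all non-full }j\}$$
from the interior of $\{s:s_{[j]}\in\mathbb L\text{ for all full }j\}$. This gives a nonzero $g'\in K$, supported on the full blocks, whose maximum on the polyhedron is 0. Linear programming duality gives $g''\in F^*$, supported on the other blocks, with $g=g'+g''\in W$. The face $F\cap g^\perp$ contains all feasible slacks and has fewer full blocks.

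Start from $F_0=K$ and pad with zero vectors if necessary. We obtain $g^i\in W\cap F_{i-1}^*$ and $F_i=F_{i-1}\cap(g^i)^\perp$ for $i\le p$, with $F_p$ final. The Slater condition is needed only for nonpolyhedral constraints [13, Theorem 20.1]. So if (P) is bounded, some $g^{p+1}\in F_p^*$ satisfies $Ag^{p+1}=b$ and has $\langle c,g^{p+1}\rangle$ equal to the optimal value.

Write $g^i=\alpha^i+\beta^i$ with $\alpha^i\in K$ and $\beta^i\in F_{i-1}^\perp$. Then $F_i=K\cap(\alpha^1+\dots+\alpha^i)^\perp$. Put $x^{p+1}=\alpha^{p+1}$, $z^p=\beta^{p+1}$ and
$$x^i=M_i(\alpha^1+\dots+\alpha^i),\qquad z^{i-1}=M_i(\beta^1+\dots+\beta^i),\qquad i\le p.$$
Since $z^i\in F_i^\perp$, we can choose $M_p,\dots,M_1$, in this order, so that $(x^i,z^i)\in\mathcal T^p$. This point attains the optimal value. □

**Theorem 2.1 (Upper bounds)** *For suitable admissible cones, (ED) can be written over each of the following, using only integer constants besides the data:*

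1. *a product of $p^2n+p$ Lorentz cones;*
2. *a symmetric cone of rank $3p^2\lceil\sqrt{n-1}\rceil+2p$;*
3. *a homogeneous cone of rank $3p^2+2p$.*

*Proof* For part 1 we split $x$ into conic summands, as Hu [5] does, but use fewer of them. Let $a^1,\dots,a^{n-1}$ be the unit vectors of $\mathbb R^{n-1}$, and let $a^n$ be minus their sum. Put $B_tx=(\langle a^t,\bar x\rangle,x_1a^t)$ and
$$\mathcal T=\Big\{\Big(\sum_{t=1}^n r^t,\sum_{t=1}^nB_tr^t\Big):r^t\in\mathbb L\Big\}.$$
If $x=\sum r^t$ is not interior, then each $r^t$ is a multiple of $x$, and $B_tx\in\tan(x)$. This proves condition 1.

For condition 2 take $r^t=Mx/n+e^t$, where the $e^t$ sum to zero and lie in the span of the face generated by $x$. For large $M$ these vectors lie in $\mathbb L$, and $z=\sum B_te^t$. At a nonzero boundary point this yields all vectors $(\langle a,\bar x\rangle,x_1a)$ with $a\in\mathbb R^{n-1}$, and these form $\tan(x)$. At an interior point it yields a subspace containing all these hyperplanes, hence $\mathbb R^n$. The case $x=0$ is trivial.

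For parts 2 and 3 let $k\ell\ge n-1$. Arrange $\bar x$ and $\bar z$ in the same way as $k\times\ell$ matrices $U$ and $V$, padded with zeros. Let $(x,z)\in\mathcal T$ if there are $Y,H,T$ with
$$\begin{pmatrix}Y&H&U\\H^T&T&V\\U^T&V^T&x_1I_\ell\end{pmatrix}\succeq0,\qquad \operatorname{tr}Y=x_1,\qquad\operatorname{tr}H=z_1.\tag{2.1}$$
If $x_1=0$, this is solvable exactly when $x=z=0$. If $x_1>0$, the first block row of the Schur complement consists of $Y-UU^T/x_1$ and $H-UV^T/x_1$. Their traces are
$$x_1-\|\bar x\|^2/x_1\qquad\text{and}\qquad z_1-\langle\bar x,\bar z\rangle/x_1.$$
The first trace is nonnegative, and if it vanishes then both blocks vanish. This is condition 1. For condition 2 make both blocks multiples of $I$ and take $T$ large.

The choice $k=\ell=\lceil\sqrt{n-1}\rceil$ proves part 2. For $k=1$ and $\ell=n-1$, the matrix in (2.1) belongs to
$$\Big\{\begin{pmatrix}X&Z\\Z^T&tI\end{pmatrix}\succeq0:\ X\text{ of order }2\Big\}.$$
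This is the Siegel cone of the $2\times2$ semidefinite cone for the form $Z\mapsto ZZ^T$. The form is equivariant under $GL_2$, so the cone is homogeneous of rank 3 (see [4] or [11, Theorem 3.2]). This proves part 3. □

## 3 Duals computed from the data

### 3.1 Irrational implicit equations

The implicit equations of (P) form the linear space
$$\mathcal N=\{(b,v)\in\mathbb R^{m+1}:\ b^Ty=v\text{ for every feasible }y\}.$$
Let $\mathcal N_{\mathbb F}$ be the real span of $\mathcal N\cap\mathbb F^{m+1}$, and put $\kappa=\dim(\mathcal N/\mathcal N_{\mathbb F})$. If the feasible set is a single point $y$, then
$$\kappa+1=\dim_{\mathbb F}\operatorname{span}_{\mathbb F}\{1,y_1,\dots,y_m\}.\tag{3.1}$$

**Theorem 3.1 (Lower bound over a field)** *Let $Q=\mathbb R_+^r\times Q_1\times\dots\times Q_N$, where the $Q_t$ are closed, convex, pointed and solid cones. If (D) is a strong dual over $\mathbb F$ and $\kappa\ge1$, then*
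$$\delta(Q_1)+\dots+\delta(Q_N)\ge\kappa+1.$$
*In particular, $\nu(Q)\ge\kappa+1$ if $Q$ is of Lorentz type, and $\operatorname{rank}(Q)\ge\sqrt{(\kappa+1)/2}$ if $Q$ is symmetric.*

*Proof* Consider the convex set
$$Z=\{(q,b,v)\in\mathcal A:\ q\in Q,\ (b,v)\in\mathcal N\}.$$
By dual attainment, $Z$ projects onto $\mathcal N$. Let $F=F_0\times F_1\times\dots\times F_N$ be the smallest face of $Q$ containing all $q$-components of $Z$. Choose $z^0\in Z$ whose $q$-component lies in the relative interior of $F$. Put
$$\mathcal A_F=\{(q,b,v)\in\mathcal A:q\in\operatorname{span}F\}.$$
All points of $\mathcal A_F$ near $z^0$ satisfy $q\in Q$. For feasible $y$, the function $v-b^Ty$ is therefore nonnegative on $\mathcal A_F$ near $z^0$, and it is zero at $z^0$. So it vanishes on $\mathcal A_F$. Thus $(b,v)\in\mathcal N$ throughout $\mathcal A_F$.

Let $J=\{t\ge1:F_t\ne Q_t\}$ and $q_J=(q_t)_{t\in J}$. Consider the directions of $\mathcal A_F$ with $q_J=0$. They are exactly the directions of $\mathcal A$ with $q_J=0$ and $q_0\in\operatorname{span}F_0$. These conditions only set coordinates to zero, so this subspace has a basis with entries in $\mathbb F$. Its $(b,v)$-components therefore lie in $\mathcal N_{\mathbb F}$.

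Consequently, on $\mathcal A_F$, the class of $(b,v)$ in $\mathcal N/\mathcal N_{\mathbb F}$ is an affine function $\psi$ of $q_J$. The domain $\mathcal B$ of $\psi$ is an affine space of dimension at most $\sum_t\delta(Q_t)$. Moreover, $\psi$ maps $\mathcal B\cap\prod_{t\in J}Q_t$ onto $\mathcal N/\mathcal N_{\mathbb F}$.

If $\dim\mathcal B\le\kappa$, then $\psi$ is a bijection. The whole of $\mathcal B$, which contains a line, then lies in a pointed cone. This is impossible, so $\dim\mathcal B\ge\kappa+1$. The last two statements follow from (S1). □

For Lorentz cones this bound is nearly attained on every instance.

**Theorem 3.2 (Matching upper bound)** *If $A$ and $c$ have entries in $\mathbb F$, then there is a strong dual over $\mathbb F$ whose cone is a product of at most $\kappa+2p$ Lorentz cones.*

*Proof* Let $F$ be the smallest face of $K$ containing all feasible slacks, and let $s^*$ be a feasible slack in its relative interior. If $s\in K\cap W^\perp$ and $\varepsilon>0$ is small, then a positive multiple of $s^*+\varepsilon s$ is a feasible slack. Hence $K\cap W^\perp\subseteq F$.

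Put $\hat Ax=(Ax,\langle c,x\rangle)$, so that $\hat AF^\perp\subseteq\mathcal N$. Full blocks contribute nothing to $F^\perp$. The contribution of the zero blocks is mapped into $\mathcal N_{\mathbb F}$. A block $j$ in which $F$ is a ray contributes the span of the vectors $Ss^*_{[j]}$, with $S$ integral and skew-symmetric. Choose at most $\kappa$ of these vectors, $S_ts^*_{[j_t]}$, whose images span $\hat AF^\perp$ modulo $\mathcal N_{\mathbb F}$.

Now minimize $v$ subject to $x,r\in K$, $r^t\in\mathbb L$ and
$$r+\sum_tr^t\in W^\perp,\qquad z=\sum_tS_t(r^t-r_{[j_t]}),\qquad (b,v)-\hat A(x+z)\in\mathcal N_{\mathbb F},$$
where the terms with index $t$ are placed in block $j_t$. The first constraint forces $r^t$ and $r_{[j_t]}$ onto the ray of $s^*_{[j_t]}$. So $z\in F^\perp$, and weak duality follows.

By splitting a large multiple of $s^*$ we can make the differences $r^t-r_{[j_t]}$ arbitrary multiples of $s^*_{[j_t]}$. Hence every $(b,v)\in\hat A(K+F^\perp)=\hat AF^*$ is feasible. Strong duality over the minimal face [1] gives attainment. □

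### 3.2 A problem with two cones

Let $k\ge2$, and let $N\ge2$ be an integer. Put
$$D=\operatorname{Diag}(1,2,\dots,k),\qquad a=(N,\dots,N)^T,\qquad G=aa^T-D^2.$$
For $\xi,\eta\in\mathbb R^k$ consider the constraints
$$a^T\xi\ge\|(D\xi,\eta)\|,\qquad a^T\eta\ge\|(D\eta,G\xi)\|.\tag{3.2}$$
After substituting $\xi_1=1$, these define an instance of (P) with integer data, $p=2$, $n=2k+1$ and $m=n-2$.

**Lemma 3.1** *For each $k$ and all but finitely many $N$, this instance has a single feasible point $y$, and $1,y_1,\dots,y_m$ are linearly independent over $\mathbb Q$.*

*Proof* By interlacing, $k-1$ eigenvalues of $G$ lie in $[-k^2,-1]$. The remaining eigenvalue $\gamma$ is positive because $G_{11}>0$. It has the positive eigenvector $e$ with entries $e_i=(\gamma+1)/(\gamma+i^2)$.

Squaring (3.2) gives $\xi^TG\xi\ge\|\eta\|^2$ and $\eta^TG\eta\ge\|G\xi\|^2$. Therefore
$$\|G\xi\|^2\le\eta^TG\eta\le\gamma\|\eta\|^2\le\gamma\,\xi^TG\xi\le\|G\xi\|^2.$$
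The last step holds because every eigenvalue $\lambda\ne\gamma$ satisfies $\gamma\lambda<\lambda^2$. Equality throughout forces $\xi,\eta\in\mathbb Re$ and $\|\eta\|^2=\gamma\|\xi\|^2$. Together with $\xi_1=1$ and $a^T\eta\ge0$, this gives $(\xi,\eta)=(e,\sqrt\gamma\,e)$. This point is feasible.

The characteristic polynomial of $G$ is $\pi-N^2\pi'$, where $\pi(\lambda)=\prod_{i}(\lambda+i^2)$. If it is reducible over $\mathbb Q$, then it has a nonconstant monic integer factor of degree less than $k$ with all roots in $[-k^2,-1]$. There are finitely many such polynomials. Each divides $\pi-N^2\pi'$ for at most one $N$, because $\pi$ and $\pi'$ are coprime. So the characteristic polynomial is irreducible for all but finitely many $N$.

For such $N$, the proper $G$-invariant subspace $\{r\in\mathbb Q^k:r^Te=0\}$ is zero. Thus $e_1=1,e_2,\dots,e_k$ form a basis of $\mathbb Q(\gamma)$. Since $\gamma$ has a negative conjugate, it is not a square in $\mathbb Q(\gamma)$. The $2k$ entries of $(e,\sqrt\gamma\,e)$ are therefore linearly independent over $\mathbb Q$. □

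By (3.1) we have $\kappa=n-2$ for $\mathbb F=\mathbb Q$. Theorems 2.1, 3.1 and 3.2 now give our first main result.

**Theorem 3.3 (Separation with two cones)** *For every odd $n\ge5$ there are integer data $A,c$ for $K=\mathbb L^2$ whose strong duals over $\mathbb Q$ satisfy the following.*

1. *Among cones of Lorentz type, the least value of $\nu(Q)$ is between $n-1$ and $n+2$.*
2. *Among symmetric cones, the least rank is between $\sqrt{(n-1)/2}$ and $12\lceil\sqrt{n-1}\rceil+4$.*
3. *A homogeneous cone of rank 16 suffices.*

*Remark 3.1* These lower bounds remain true if attainment is required only for integer $b$. The points $(b,b^Ty)$ with $b\in\mathbb Z^m$ have convex hull $\mathcal N$, so the set $Z$ in the proof of Theorem 3.1 still projects onto $\mathcal N$.

*Remark 3.2* Two cones are needed. If $p=1$ and the minimal face is a ray, then this ray spans the radical of the Lorentz form restricted to $W^\perp$. For data over $\mathbb F$, the span of the minimal face is thus always defined over $\mathbb F$. Hence $\kappa=0$, and Theorem 3.2 gives a dual with two Lorentz cones.

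### 3.3 Radicals and eigenvalues

The feasible point of (3.2) can be found by a symmetric eigenvalue computation and a square root. With three cones, such operations no longer help.

**Theorem 3.4** *Let $\theta$ be a real algebraic number of degree $\mu\ge2$. There are rational data $A,c$ with $p=3$ and $n=8\mu-3$ that have the following property for every field $\mathbb F\subseteq\mathbb R$ not containing $\theta$. A strong dual over $\mathbb F$ has $\nu(Q)\ge[\mathbb F(\theta):\mathbb F]$ if $Q$ is of Lorentz type, and $2\operatorname{rank}(Q)^2\ge[\mathbb F(\theta):\mathbb F]$ if $Q$ is symmetric.*

*Proof* Replace $\theta$ by $1/(\theta-r)-t$, with a rational $r$ slightly below $\theta$ and a suitable rational $t$. We may thus assume that $\theta>0$ and that its other real conjugates are negative. If $h$ is its minimal polynomial, then $h(x^2)$ has simple roots, and the only real ones are $\pm\beta$ with $\beta=\sqrt\theta$. Let $C$ be the companion matrix of $h(x^2)$, so that $Cu=\beta u$ for $u=(1,\beta,\dots,\beta^{2\mu-1})^T$.

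Take real polynomials $f_1,f_2,f_3$ of degree less than $2\mu$ and a skew-symmetric matrix $S$. With $\Lambda_j=f_j(C)$ and indices modulo 3, define the symmetric matrices
$$P_j=\Lambda_{j+1}^TS\Lambda_{j+2}-\Lambda_{j+2}^TS\Lambda_{j+1}.$$
Since $\Lambda_ju=f_j(\beta)u$, direct expansion gives
$$u^TP_ju=0,\qquad \sum_jf_j(\beta)P_ju=0.\tag{3.3}$$

We claim that we can make every $f_j(\beta)$ positive and give every $P_j$ the signature $(1,2\mu-1)$. Choose a real basis in which $C$ consists of the block $\operatorname{Diag}(\beta,-\beta)$ and of $2\times2$ blocks that represent multiplication by nonreal roots $z$, one from each conjugate pair. In this basis let $S$ be block diagonal, each block representing multiplication by $\mathrm i$. Interpolate
$$f_j(\beta)=1,\qquad f_j(-\beta)=j,\qquad f_j(z)=e^{2\pi\mathrm ij/3}\qquad(j=1,2,3).$$
The first block of $P_j$ is then nonzero with zero diagonal, and every other block is $-\sqrt3\,I$. This proves the claim. The conditions are open, so we can take the $f_j$ and $S$ rational in the original basis.

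Let $K_j$ be the convex half of $\{\xi:\xi^TP_j\xi\ge0\}$ that contains $u$. On $K_j$ we have $u^TP_j\xi\ge0$, with equality only on $\mathbb R_+u$. By (3.3), $K_1\cap K_2\cap K_3=\mathbb R_+u$.

Diagonalize $P_j$ over $\mathbb Q$ and scale its positive coefficient to 1. Write the absolute value of each other coefficient as a sum of four rational squares. This expresses $K_j$ by one rational Lorentz constraint of dimension $8\mu-3$. After substituting $\xi_1=1$, the only feasible point is $(\beta,\dots,\beta^{2\mu-1})$. By (3.1), $\kappa+1\ge[\mathbb F(\theta):\mathbb F]\ge2$, and Theorem 3.1 applies. □

**Corollary 3.1** *For every $\mu\ge5$ there is a rational instance with $p=3$ and $n=8\mu-3$ with the following property. Suppose a strong dual is computed from $A,c$ and rational constants by finitely many arithmetic operations, comparisons, real radicals and eigenvalue computations for symmetric matrices. Then $\nu(Q)\ge\mu$ if $Q$ is of Lorentz type, and $\operatorname{rank}(Q)\ge\sqrt{\mu/2}$ if $Q$ is symmetric.*

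*Proof* Let $\theta$ be a real root of $f=x^\mu-x-1$. The Galois group of $f$ over $\mathbb Q$ is the full symmetric group [9]. We show that its Galois group over the field generated by the computation always contains the alternating group $A_\mu$.

Each step stays within a Galois extension $\mathbb E$ of the current field that is solvable or contained in $\mathbb R$. The Galois group of $f$ over $\mathbb E$ is normal in the current group. It is nontrivial: in the first case because $A_\mu$ is not solvable, and in the second because $f$ has nonreal roots. So it contains $A_\mu$, and the same is true over every intermediate field. Hence $f$ remains irreducible, and Theorem 3.4 applies. □

## 4 Duals based on facial reduction

### 4.1 Definition, basic properties

We now allow arbitrary real coefficients, but require the dual to have the form shared by the known extended duals.

**Definition 4.1 (Facial reduction scheme)** A *scheme* for $K$ consists of a closed convex cone $Q$, an affine space $\mathcal A$ and linear maps $X^1,\dots,X^{k+1}$ into $\mathbb R^{pn}$. They are independent of $A,b,c$, and $k$ is arbitrary. With $\mathcal C=Q\cap\mathcal A$ we require:

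1. for $q\in\mathcal C$ and $s\in K$, the first nonzero number among the $\langle X^iq,s\rangle$, if there is one, is positive;
2. for every feasible (P), the following problem is a strong dual:
$$\min\{\langle c,X^{k+1}q\rangle:\ AX^{k+1}q=b,\ X^iq\in W\ (i\le k),\ q\in\mathcal C\}.$$

The cone $Q$ may have an additional factor of free variables, which is not counted.

Condition 1 says that $(X^iq)_i$ lies in the facial reduction cone of Liu and Pataki [6]. A scheme need not represent all of that cone. The duals of Theorem 2.1 are schemes by Lemma 2.1. So is the dual of [5], after a change of primal form.

Take $c=0$, $\operatorname{Ker}(A)=W$ and $b=Ag$ in condition 2. For every subspace $W$ and every $g\in(K\cap W^\perp)^*$ we obtain $q\in\mathcal C$ with
$$X^iq\in W\ (i\le k),\qquad X^{k+1}q\in g+W.\tag{4.1}$$
In particular, some $q^0\in\mathcal C$ has $X^iq^0=0$ for all $i$.

By condition 1, for $s\in K$ and any $l$ the set $\{q\in\mathcal C:\langle X^iq,s\rangle=0\text{ for }i\le l\}$ is a face of $\mathcal C$ containing $q^0$. All faces of $\mathcal C$ used below are intersections of such sets. For such a face $\Phi$, let $F(\Phi)$ be the smallest face of $Q$ containing it. If $\mathcal L$ is the direction space of $\mathcal A$, then
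$$\mathcal L\cap\operatorname{span}F(\Phi)=\operatorname{span}(\Phi-q^0).\tag{4.2}$$
Indeed, a relative interior point $q$ of $\Phi$ is relatively interior to $F(\Phi)$. For $e$ in the left-hand side and small $\varepsilon$, the points $q\pm\varepsilon e$ lie in $\mathcal C$, and hence in $\Phi$. The other inclusion is clear.

Put $d=n-2$. For a unit vector $\omega\in\mathbb R^{n-1}$ let $u(\omega)=(1,\omega)$ and $s(\omega)=(1,-\omega)$. Both lower bounds use the following test problems.

Fix a unit vector $\omega_j$ for each block $j$, and let $u_j$ be $u(\omega_j)$ placed in block $j$. Choose a set $S_0$ of blocks, possibly empty, and distinct blocks $j_1,\dots,j_r$ outside it. Let $\mathcal V$ be the direct sum, over $j\in S_0$, of the spaces $\{0\}\times\omega_j^\perp$. Choose $v_1,\dots,v_{r+1}\in\mathcal V$ and nonzero vectors $w_a\perp\omega_{j_a}$. Let $\tilde w_a$ be $(0,w_a)$ placed in block $j_a$. Define
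$$g_0=\sum_{j\in S_0}u_j,\qquad g_a=v_a+\tilde w_{a-1}+u_{j_a}\quad(1\le a\le r+1),$$
where the terms $\tilde w_0$ and $u_{j_{r+1}}$ are omitted.

**Lemma 4.1 (The order of the steps is forced)** *There are $q\in\mathcal C$ and numbers $M_{ia}$ with $X^iq=\sum_{a=0}^{r+1}M_{ia}g_a$ such that the levels $l_a=\min\{i:M_{ia}\ne0\}$ satisfy $l_1<\dots<l_{r+1}=k+1$.*

*Proof* Let $W=\operatorname{span}\{g_0,\dots,g_r\}$ and $s\in K\cap W^\perp$. Orthogonality to $g_0,g_1,\dots,g_r$ forces $s_{[j]}\in\mathbb R_+s(\omega_j)$, first for $j\in S_0$ and then for $j=j_1,\dots,j_r$. Hence $\langle g_{r+1},s\rangle=0$. Now (4.1) with $g=g_{r+1}$ gives $q$ and $M$ with $l_{r+1}=k+1$.

Block $j_a$ of $X^iq$ equals $M_{ia}u(\omega_{j_a})+M_{i,a+1}(0,w_a)$. By condition 1, the first nonzero vector in this sequence belongs to $\mathbb L$. That requires $M_{i,a+1}=0$, so $l_a<l_{a+1}$. □

If $Q$ is symmetric, all sets and maps below are semialgebraic. We use two standard facts about a semialgebraic map. It is continuous on a dense open subset of its domain. Also, some fiber contains a smooth manifold of dimension at least that of the domain minus that of the image.

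### 4.2 Lorentz cones

**Theorem 4.1** *If the cone $Q$ of a scheme for $\mathbb L^p$ is of Lorentz type, then*
$$\nu(Q)\ge p^2(\sqrt{n-2}-1)^2.$$

*Proof* We first assign a separate set of Lorentz factors to each block. Let
$$\Phi_j(\omega)=\{q\in\mathcal C:\langle(X^iq)_{[j]},s(\omega)\rangle=0\text{ for all }i\},\qquad F^j(\omega)=F(\Phi_j(\omega)).$$
Treating the factors one at a time, we find a nonempty open subset $\Omega_j$ of the sphere on which each factor of $F^j(\omega)$ behaves in one of two ways. Either it is constant, or it is a continuously varying ray that is constant on no open subset. Let $J_j$ index the factors of the second kind. They are all Lorentz factors.

Let $\omega\in\Omega_j$, and suppose that $e\in\mathcal L\cap\operatorname{span}F^j(\omega)$ vanishes on the factors in $J_j$. Then $e\in\operatorname{span}F^j(\omega')$ for every $\omega'\in\Omega_j$. By (4.2), $(X^ie)_{[j]}$ is orthogonal to all these vectors $s(\omega')$, which span $\mathbb R^n$. So
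$$(X^ie)_{[j]}=0\quad\text{for all }i.\tag{4.3}$$

Choose $\omega_j\in\Omega_j$ successively so that, in any factor belonging to two of the sets $J_j$, the two rays differ. Each choice has to avoid only finitely many nowhere dense sets. Put
$$E=\mathcal L\cap\bigcap_j\operatorname{span}F^j(\omega_j).$$
Elements of $E$ vanish on the shared factors. Let $\nu_j$ be the number of factors that belong only to $J_j$, so that $\sum_j\nu_j\le\nu(Q)$. Each of these factors contributes one coordinate. By (4.3), the map $e\mapsto((X^ie)_{[j]})_i$ has rank at most $\nu_j$ on $E$.

Now let $\sigma=\lceil p/\sqrt d\rceil$ and $h=p-\sigma+1$. Then
$$p(1-1/\sqrt d)\le h\le p\le\sigma\sqrt d.$$
Take any set $S_0$ of $\sigma$ blocks, so that $\dim\mathcal V=\sigma d\ge h$. Map $e\in E$ to the tuple of orthogonal projections of the $X^ie$ onto $\mathcal V$. The image $E'\subseteq\mathcal V^{k+1}$ has dimension at most $\sum_{j\in S_0}\nu_j$.

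Apply Lemma 4.1 with the other $h-1$ blocks and with any linearly independent $v_1,\dots,v_h\in\mathcal V$. The resulting $q$ lies in every $\Phi_j(\omega_j)$, so $q-q^0\in E$. Its image is the tuple $(\sum_{a\ge1}M_{ia}v_a)_i$. Columns $1,\dots,h$ of $M$ are in echelon form, so this tuple spans $\operatorname{span}\{v_1,\dots,v_h\}$.

Taking spans thus maps a semialgebraic subset of $E'$ onto the Grassmannian of $h$-dimensional subspaces of $\mathcal V$. Hence
$$\sum_{j\in S_0}\nu_j\ge h(\sigma d-h).$$
Averaging over $S_0$ gives
$$\nu(Q)\ge ph\Big(d-\frac h\sigma\Big)\ge p^2\Big(1-\frac1{\sqrt d}\Big)(d-\sqrt d)=p^2(\sqrt d-1)^2.\qquad\square$$

Together with Theorem 2.1, this shows that the least number of Lorentz cones in a scheme of Lorentz type is $(1+O(n^{-1/2}))\,p^2n$, uniformly in $p$.

### 4.3 Symmetric cones

Let $Q$ be symmetric. A large semidefinite factor might serve many blocks and levels at once, so we count drops in rank along a chain of faces. For a set $S$ of blocks, let $\mathcal C_S$ be the face of $\mathcal C$ on which all $X^iq$ vanish outside $S$.

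**Definition 4.2 (Window)** A pair of levels $l<l'$ is a *window* of $j\in S$ if the following holds for all $(\omega,w)$ in a nonempty open subset of $\{(\omega,w):\|\omega\|=1,\ w\perp\omega\}$. There is $q\in\mathcal C_S$ such that the vectors $x^i=(X^iq)_{[j]}$ satisfy
$$x^i=0\ \ (i<l),\qquad x^i\perp s(\omega)\ \ (\text{all }i),\qquad x^{l'}=\alpha u(\omega)+\beta(0,w)$$
for some $\alpha$ and some $\beta\ne0$.

**Lemma 4.2 (Many windows)** *If $|S|=r\ge1$, then some block of $S$ has $\lceil r/2\rceil$ windows that are pairwise disjoint as closed intervals.*

*Proof* Fix an ordering $j_1,\dots,j_r$ of $S$, and apply Lemma 4.1 with $S_0=\emptyset$. There are finitely many sequences of levels, so one of them occurs for an open set of parameters $(\omega_{j_a},w_a)_a$. Thus, for every ordering, there are levels $l_1<\dots<l_{r+1}$ such that $(l_a,l_{a+1})$ is a window of $j_a$.

We choose the ordering greedily, starting from $t_0=1$. At stage $a$, find for each unused block the earliest right endpoint of a window starting at or after $t_{a-1}$. Take the value $\infty$ if there is no such window. Let $j_a$ be a block with the largest value, and call this value $t_a$.

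Compare this with the levels $l_a$ belonging to the resulting ordering. Induction gives $t_a\le l_{a+1}$, so $t_0<\dots<t_r$ are finite. The block $j_r$ was available at every stage, so it has a window inside each $[t_{a-1},t_a]$. Those with odd $a$ are disjoint. □

**Lemma 4.3 (The cost of a window)** *Let $\Phi_i$ be the face of $\mathcal C_S$ on which block $j$ of $X^1q,\dots,X^{i-1}q$ vanishes. If $(l,l')$ is a window of $j$, then*
$$\rho:=\operatorname{rank}F(\Phi_l)-\operatorname{rank}F(\Phi_{l'+1})\ge\sqrt{d/3}.$$

*Proof* Put
$$\Phi(\omega)=\{q\in\Phi_l:(X^iq)_{[j]}\perp s(\omega)\text{ for }i\le l'\},\qquad F(\omega)=F(\Phi(\omega)).$$
Then $F(\Phi_{l'+1})\subseteq F(\omega)\subseteq F(\Phi_l)$. Split $\rho=\sum_t\rho_t$ over the irreducible factors of $Q$, and let $J$ index the Lorentz factors with $\rho_t=2$.

Let $\omega$ range over the projection of the open set in Definition 4.2. For $t\notin J$, record the $t$th factor of $F(\omega)$. For $t\in J$, record only whether that factor is zero, a ray or the whole cone. By (S2), the recorded data range over a set of dimension at most $3(\rho-2|J|)^2$. They are therefore constant on a nonempty smooth manifold $\Omega$ with
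$$\dim\Omega\ge d-3(\rho-2|J|)^2.$$

For $\omega\in\Omega$, let $E_0$ consist of the elements of $\mathcal L\cap\operatorname{span}F(\omega)$ that vanish on the ray factors in $J$. This subspace has codimension at most $|J|$ and does not depend on $\omega\in\Omega$. By (4.2), $(X^{l'}e)_{[j]}\perp s(\omega)$ for all $e\in E_0$ and all $\omega\in\Omega$.

Fix $\omega\in\Omega$, and let $T\subseteq\omega^\perp$ be the tangent space of $\Omega$ at $\omega$. For $e\in\mathcal L\cap\operatorname{span}F(\omega)$, let $\varphi(e)$ be the orthogonal projection of $(X^{l'}e)_{[j]}$ onto $\{0\}\times T$. Differentiating the last orthogonality relation along $\Omega$ shows that $\varphi$ vanishes on $E_0$. So $\varphi$ has rank at most $|J|$.

On the other hand, take $e=q-q^0$ with $q$ from Definition 4.2. The image of $\varphi$ then contains the projection of $(0,w)$ for an open set of $w\in\omega^\perp$. So $\varphi$ is onto, and $\dim\Omega\le|J|$. We conclude that
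$$d\le|J|+3(\rho-2|J|)^2\le3\rho^2.\qquad\square$$

**Theorem 4.2** *If the cone $Q$ of a scheme for $\mathbb L^p$ is symmetric, then*
$$\operatorname{rank}(Q)\ge p^2\sqrt{n-2}\,/\,7.$$

*Proof* Let $|S|=r$, and take the block $j$ from Lemma 4.2. The faces $\Phi_i$ descend from $\Phi_1=\mathcal C_S$ to $\Phi_{k+2}=\mathcal C_{S\setminus\{j\}}$. Adding Lemma 4.3 over the disjoint windows gives
$$\operatorname{rank}F(\mathcal C_S)-\operatorname{rank}F(\mathcal C_{S\setminus\{j\}})\ge\frac r2\sqrt{d/3}.$$
Start with all $p$ blocks and remove them one at a time. The total drop in rank is at least $p(p+1)\sqrt d/(4\sqrt3)$, and $4\sqrt3<7$. □

## 5 Conclusions and further questions

In both models, the best worst-case complexity of a strong dual grows like $n$ for Lorentz cones and like $\sqrt n$ for symmetric cones, while for homogeneous cones it stays bounded. In the first model this already happens with two primal cones. Hu's theorem makes the homogeneous cones of [11] unnecessary for the existence of an explicit dual. Our results show that, in these models, symmetric cones cannot replace them if the complexity is to be independent of the dimension.

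Some restriction on the dual is unavoidable. If its coefficients may be arbitrary real functions of $A$ and $c$, then the dual over the minimal face [1] uses at most $p$ Lorentz cones. We do not treat constructions whose coefficients depend on $b$. Our bounds concern the barrier parameter, and do not bound the iteration count of any particular algorithm from below.

Two questions remain open. The first is the constant in the bound $\Theta(p^2\sqrt n)$. The second concerns the dependence on $p$. Theorem 3.2 needs only $O(pn)$ Lorentz cones, but it uses discrete information about the minimal face, whereas schemes need about $p^2n$. Can a dual with $O(pn)$ Lorentz cones be written down in polynomial time?
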